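# Inaccuracy in Sparse Problems: Limits on Local Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider equations $F(x)=x-Mx-b=0$ in which $|M|\le r$, $1/2\le r<1$, and $M$ has a known sparsity pattern with a bounded number of entries in each row and column. A bounded number of exact $F$-values determines the solution. We show that no such bound survives a worst-case normwise relative error $\epsilon>0$ in the values. Our lower bounds apply to all methods, including randomized ones, in sufficiently high dimension.

Put $K=1/(1-r)$. In the Euclidean norm, the best dimension-independent rate per evaluation is $r^{\Theta(\log(1/\epsilon))}$ when $\epsilon K$ is below a constant. On large seven-point grids, gaining one digit takes at least order $\epsilon K/\log(K/\epsilon)$ evaluations. In the maximum norm, the best rate over $T$ evaluations is $\theta/(1+\theta)$, with $\theta$ between constant multiples of $\epsilon K/\log(KT)$ and $\epsilon K$, provided $\epsilon^2K$ and $\log(KT)/K$ are small. In that setting, the term of order $\epsilon K$ in the local improvement theorem of Dennis and Walker is optimal up to a logarithm.

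**Key words:** sparse quasi-Newton methods, local improvement, relative error, lower bounds, stationary iteration.

## 1. Introduction

Dennis and Walker (1983) bound the rate at which a quasi-Newton iteration improves when its function values have relative error $\epsilon$. For $F(x)=Ax-b$, a fixed approximate Jacobian $B$, and otherwise exact arithmetic, their formula (3.2) gives the rate

$$r_0=|I-B^{-1}A|+\epsilon\,|B^{-1}|\,|A|. \tag{1.1}$$

The application they had chiefly in mind was the sparse Broyden method of Schubert (1970).

For sparse problems, each term of (1.1) looks improvable. If $\epsilon=0$, the sparse differences of Curtis, Powell, and Reid (1974) recover $A$ in a few evaluations, and the first term disappears. If $A$ is known, then the residual contracts by the factor $\epsilon$ whatever the condition number; see Dembo, Eisenstat, and Steihaug (1982). One might hope to combine these facts and reach a rate of order $\epsilon$ after a few evaluations. We show that this is impossible, and we determine what can be reached instead.

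We work with the following class.

**Problem.** Let $P$ be an $n\times n$ matrix of zeros and ones with at most $d$ ones in each row and column, where $d\ge2$. Let $1/2\le r<1$ and $K=1/(1-r)$. Starting from $x_0=0$, approximate the zero $x_*$ of

$$F(x)=Ax-b,\qquad A=I-M,\qquad |M|\le r, \tag{1.2}$$

where $M_{ij}=0$ whenever $P_{ij}=0$.

Here $|\cdot|$ is a vector norm or its operator norm. It is Euclidean in Section 2 and the maximum norm in Section 3. We call $d$ the degree of the pattern $P$. The condition number of $A$ is at most $2K$.

**The inaccuracy hypothesis.** A call for $F(x)$ returns $F(x)+N$, where $|N|\le\epsilon|F(x)|$ and $0<\epsilon\le1/2$. Subject to this bound the noise $N$ is arbitrary, and it may vary from call to call. We call such noise admissible.

A *method* knows $P$, $r$, and $\epsilon$. It makes $T\ge1$ calls at points of its choice and returns a vector $\hat x$. It may be adaptive and randomized, and its arithmetic is exact and free. The class (1.2) is affine and invariant under scaling of $b$, so lower bounds for it also limit local theorems for nonlinear problems.

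With $B=I$, formula (1.1) gives a rate of at most $r+2\epsilon$. If $|B-A|=O(\epsilon)$ and $\epsilon K$ is small, it gives the rate $O(\epsilon K)$. Our results compare with these as follows, for fixed $d$.

* In the Euclidean norm, no method has a dimension-independent rate better than $r^{O(\log(1/\epsilon))}$ (Theorem 2.4). A rate of this form is attained when $\epsilon K$ is below a constant (Theorem 2.7). In that range, knowledge of the pattern is worth a factor of order exactly $\log(1/\epsilon)$ in evaluations over the choice $B=I$. Theorem 2.4 also gives lower bounds for the five-point and seven-point stencils. All of these examples have polynomial dimension.
* In the maximum norm, the rate $\theta/(1+\theta)$ with $\theta=O(\epsilon K)$ is attainable whenever $\epsilon^2K$ is below a constant (Theorem 3.2). For $d\ge3$ and small $\log(KT)/K$, no method reduces $\theta$ by more than a factor of order $\log(KT)$ (Theorem 3.3). This example has dimension exponential in $T$.

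Earlier work on noise in secant methods, such as Dennis and Walker (1985) for sparse updates and Xie, Byrd, and Nocedal (2020) for BFGS, analyzes particular algorithms. Lower bounds for general linear solvers go back to Nemirovsky and Yudin (1983). They were extended to randomized methods by Braverman, Hazan, Simchowitz, and Woodworth (2020), and in sharp form by Dereziński, Epperly, and Meyer (2026) and Shamir (2026). Those bounds concern exact products, and they cannot hold for a known pattern of bounded degree. For known patterns, Amsel et al. (2024) determine how many exact products are needed to approximate a matrix in the Frobenius norm. That number does not involve the conditioning. We know of no earlier lower bound that grows with the condition number for solving (1.2) with a known pattern and inaccurate values.

Several of our tools are borrowed. Hiding a random path is a standard device in lower bounds for local search, beginning with Aldous (1983). Paths with small predictability profile were introduced by Benjamini, Pemantle, and Peres (1998), and our lattice walk is a finite version of the multiscale construction of Häggström and Mossel (1998). Chain-like hard matrices are classical; see Nesterov (2004). The additional difficulty here is that one call probes every coordinate at once, while the permitted noise shrinks with the residual.

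## 2. Rates of Improvement in the Euclidean Norm

Let $V_0,\dots,V_D$ be disjoint sets of coordinates. Let $v_j\in V_j$ be a random path with $v_0$ fixed. We say that $q$ is a *profile* for the path if

$$\Pr\{v_j=w\mid v_0,\dots,v_u\}\le q(\ell)\quad\text{for all } w \text{ and all } u,j \text{ with } u+\ell\le j\le D.$$

Fix a tridiagonal matrix $Q=(Q_{ij})_{i,j=0}^D$ with $|Q|\le r$. Put $M_{v_iv_j}=Q_{ij}$, let all other entries of $M$ vanish, and let $b$ be the unit vector at $v_0$. Then $x_*$ vanishes off the path. On the path, $x_*(v_j)=z_j$, where $z$ is column $0$ of $(I-Q)^{-1}$.

Our noise cuts off the path at a point beyond which $x$ has little weight on it. The cut is randomized so that distant parts of the path are seldom exposed.

**Evaluation 2.1.** Put $\lambda=\log(1+\epsilon^2)$. At a call for $F(x)$:

* (2.1.i) Draw a fresh $U$, uniform on $[0,1)$.
* (2.1.ii) For $0\le j\le D+1$, put $Z_j=|x|^2-\sum_{i<j}x(v_i)^2$ and $G_j=\lfloor U+\lambda^{-1}\log Z_j\rfloor$, with $G_j=-\infty$ if $Z_j=0$.
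* (2.1.iii) Let $t=t(x,U)$ be the least $j$ with $G_j=G_{D+1}$.
* (2.1.iv) Return $x-M\Pi_tx-b$, where $\Pi_t$ projects onto the coordinates $v_0,\dots,v_{t-1}$.

Two lemmas prepare for the lower bound.

**Lemma 2.2.** *The noise in Evaluation 2.1 is admissible, and*

$$\sum_{i\ge t}x(v_i)^2\le\epsilon^2Z_{D+1}. \tag{2.1}$$

*For fixed $x$ and $u+\ell\le D$,*

$$\Pr\{t(x,U)>u+\ell\mid v_0,\dots,v_u\}\le 2q(\ell)/\epsilon^2. \tag{2.2}$$

*Proof.* The equality $G_t=G_{D+1}$ gives $Z_t\le e^\lambda Z_{D+1}$, which is (2.1). The noise is $M(I-\Pi_t)x$, and its squared norm is at most the left side of (2.1). Since $F(x)$ agrees with $x$ off the path, $Z_{D+1}\le|F(x)|^2$. Thus the noise is admissible.

Put $j=u+\ell$. Let $X$ be the squared norm of $x$ on $V_j\cup\dots\cup V_D$, and let $Y=\sum_{i\ge j}x(v_i)^2$. Then $Z_j\ge X$ and $Z_{D+1}=Z_j-Y$. The event $t>j$ is the event $G_j>G_{D+1}$, which is impossible if $X=0$. If $X>0$, its probability given the whole path is at most

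$$\min\{1,\,-\lambda^{-1}\log(1-Y/X)\}\le\frac{1+\epsilon^2}{\epsilon^2}\,\frac YX .$$

This inequality holds because $-\lambda^{-1}\log(1-y)$ is convex, vanishes at $0$, and equals $1$ at $y=\epsilon^2/(1+\epsilon^2)$. Finally, $\mathbb E[Y\mid v_0,\dots,v_u]\le q(\ell)X$. ∎

Inequality (2.2) cannot be applied directly to an adaptive run, because earlier answers say something about where the rest of the path is not. We therefore compare the run with one that has no access to the rest of the path.

**Lemma 2.3.** *Let $R$ be a positive integer, let $D=8R(T+1)$, and let $\mathcal L$ consist of the numbers $R,2R,4R,\dots$ not exceeding $D$. Suppose that*

$$\sum_{\ell\in\mathcal L}\ell\,q(\ell)\le R\epsilon^2/64. \tag{2.3}$$

*Then any method making $T$ calls to Evaluation 2.1 satisfies, with probability at least $1/2$,*

$$|\hat x-x_*|^2\ge\tfrac12\sum_{j\ge D/2}z_j^2 .$$

*Proof.* Condition on the method's own random choices. Let $x_1,\dots,x_T$ be the points called, put $x_{T+1}=\hat x$, and draw one extra number $U_{T+1}$. Define

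$$t_k=t(x_k,U_k),\qquad m_0=0,\qquad m_k=\max\{m_{k-1}+R,\ t_k\}.$$

Let $\ell\in\mathcal L$, and let $u\ge0$ be a multiple of $\ell$ with $u+\ell\le D$. Denote by $J(\ell,u)$ the event that, for some $k\le T+1$,

$$u-\ell<m_{k-1}\le u\quad\text{and}\quad t_k>u+\ell .$$

Consider a second run, with the same $U_k$, in which (2.1.iii) selects the least $j$ with $G_j=G_u$. Mark its quantities with primes. The numbers $G_0,\dots,G_u$ and the matrices $M\Pi_j$ for $j\le u$ involve no path vertex beyond $v_u$. Hence $x'_k$ and $m'_{k-1}$ are determined by $v_0,\dots,v_u$ and $U_1,\dots,U_{k-1}$.

The two selection rules agree whenever the original rule gives $t\le u$. By induction, $m_{k-1}\le u$ implies that $x'_k=x_k$ and $m'_{k-1}=m_{k-1}$. Applying (2.2) to $x'_k$, we obtain

$$\Pr J(\ell,u)\le\frac{2q(\ell)}{\epsilon^2}\sum_k\Pr\{u-\ell<m'_{k-1}\le u\}\le\frac{2\ell\,q(\ell)}{R\epsilon^2}. \tag{2.4}$$

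The last step uses the fact that $m'_k$ increases by at least $R$ with each $k$.

Call $k$ *long* if $m_k-m_{k-1}\ge2R$. In that case $m_k=t_k\le D+1$. Choose $\ell\in\mathcal L$ with $2\ell\le m_k-m_{k-1}<4\ell$, and let $u$ be the least multiple of $\ell$ with $u\ge m_{k-1}$. Then $u+\ell<t_k$, so $J(\ell,u)$ occurs. Distinct long indices give distinct pairs $(\ell,u)$, because $m_k>u$.

For each $\ell$ there are at most $D/\ell$ values of $u$. By (2.3) and (2.4), the expected sum of the long increments is at most

$$\sum_{\ell\in\mathcal L}\frac D\ell\cdot4\ell\cdot\frac{2\ell\,q(\ell)}{R\epsilon^2}\le\frac D8 .$$

With probability at least $1/2$, that sum is at most $D/4$. In that event $t_{T+1}\le m_{T+1}\le2R(T+1)+D/4=D/2$.

Let $a$ and $a'$ be the norms of $\hat x-x_*$ on and off the path. When $t_{T+1}\le D/2$, inequality (2.1) for $\hat x$ gives

$$\Big(\sum_{j\ge D/2}z_j^2\Big)^{1/2}\le a+\epsilon a'\le\sqrt2\,|\hat x-x_*|. \qquad ∎$$

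We can now state the main result of this section.

**Theorem 2.4.** *Let $r$, $\epsilon$, and $T$ be given. For each pattern below and every method making $T$ calls, there are a problem (1.2) and admissible noise such that, with probability at least $1/2$,*

$$|\hat x-x_*|\ge\tfrac12\,r^{4R(T+1)}\,|x_0-x_*|. \tag{2.5}$$

* *(a) A pattern of degree $2$ with $n=O(T^2\epsilon^{-2}\log(1/\epsilon))$. Here $R=\lceil2\log_2(16/\epsilon)\rceil$.*
* *(b) The nearest-neighbor pattern of a square grid with more than $8R(T+1)$ points on a side. Here $R=O(\epsilon^{-2}\log^2(T/\epsilon))$.*
* *(c) The nearest-neighbor pattern of a cubic grid with more than $8R(T+1)$ points on a side. Here $R=O(\epsilon^{-1}\log(T/\epsilon))$.*

*The implied constants are absolute.*

**Remark 1.** Since $r^K\ge1/4$, a guaranteed reduction of the error by a factor of four requires $T+1\ge K/(8R)$. In the three cases, this gives lower bounds of order

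$$\frac{K}{\log(1/\epsilon)},\qquad\frac{\epsilon^2K}{\log^2(K/\epsilon)},\qquad\frac{\epsilon K}{\log(K/\epsilon)} .$$

With exact values, $d^2+1$ calls solve the problem. The examples are M-matrices with unit diagonal, so $B=I$ is Jacobi iteration. The method may also be told $b$.

**Remark 2.** For a deterministic method, the noise can be taken to be a single function $N(x)$, as in Dennis and Walker (1983). Apply the theorem to the variant of the method that reuses its first answer at a repeated point. Then fix one run satisfying (2.5), and put $N=0$ at all points not called. The same applies to Theorem 3.3.

*Proof.* Take $Q_{j+1,j}=r$, with all other entries zero. Then $z_j=r^j$, and

$$\frac{\sum_{j\ge D/2}z_j^2}{|z|^2}=r^D\,\frac{1-r^{D+2}}{1-r^{2D+2}}\ge\frac{r^D}2 .$$

By Lemma 2.3, it suffices to find in each pattern a random path satisfying (2.3). Averaging then yields a fixed path for which (2.5) has probability at least $1/2$.

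For (a), let $L$ be the least power of two with $L\ge2048(T+1)/\epsilon^2$. Let each $V_j$ be a copy of the integers modulo $L$. The pattern joins column $w\in V_j$ to rows $2w$ and $2w+1$ of $V_{j+1}$, so it has degree $2$. The path chooses between these two successors by independent fair coins. Then $q(\ell)=2^{-\ell}+1/L$ is a profile, and

$$\sum_{\ell\in\mathcal L}\ell q(\ell)\le2R\,2^{-R}+\frac{2D}L\le\frac{R\epsilon^2}{128}+\frac{R\epsilon^2}{128}.$$

For the grids, let $\Lambda$ be an integer with $2^\Lambda>D$. Take independent variables $\zeta_{a,m}$, uniform on $[0,1]$, and put

$$W_j=\frac1\Lambda\sum_{i=1}^j\sum_{a=0}^{\Lambda-1}\zeta_{a,\lceil i/2^a\rceil},\qquad S_j=\lfloor W_j\rfloor .$$

The increments of $S$ are $0$ or $1$. Suppose $2\le\ell\le j-u\le D$, and choose $a$ with $\ell/4<2^a\le\ell/2$. The set $\{u+1,\dots,j\}$ contains a whole block $\{i:\lceil i/2^a\rceil=m\}$. The corresponding $\zeta_{a,m}$ does not affect $S_0,\dots,S_u$. Given all the other variables, $W_j$ is uniform on an interval of length $2^a/\Lambda$. Therefore

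$$\Pr\{S_j=w\mid S_0,\dots,S_u\}\le4\Lambda/\ell. \tag{2.6}$$

In both grids, let $V_j$ consist of the points with coordinate sum $j$.

For (b), take $v_j=(S_j,\,j-S_j)$. Since $\mathcal L$ has at most $\Lambda$ members, the sum in (2.3) is at most $4\Lambda^2$. Thus $R=\lceil256\Lambda^2/\epsilon^2\rceil$ suffices.

For (c), let $S'$ be an independent copy of $S$, and take

$$v_j=\big(S_{\lceil j/2\rceil},\ S'_{\lfloor j/2\rfloor},\ j-S_{\lceil j/2\rceil}-S'_{\lfloor j/2\rfloor}\big).$$

Each step raises one coordinate by one. For even $\ell\ge4$, inequality (2.6) allows $q(\ell)=(8\Lambda/\ell)^2$. With $R=2\lceil46\Lambda/\epsilon\rceil$, the sum in (2.3) is at most $128\Lambda^2/R\le R\epsilon^2/64$.

In both cases $R$ is polynomial in $\Lambda$ and $1/\epsilon$. Hence the requirement $2^\Lambda>8R(T+1)$ can be met with $\Lambda=O(\log(T/\epsilon))$. ∎

**Remark 3.** There is a corresponding bound for symmetric positive definite $A$. Take $Q_{j,j\pm1}=r/2$ with zero diagonal, and symmetrize the pattern in (a). Let $\kappa=(1-\sqrt{1-r^2})/r$, the conjugate gradient factor for condition number $(1+r)/(1-r)$. Then $z_j$ is proportional to the decreasing sequence $\kappa^j(1-\kappa^{2(D+1-j)})$.

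Concavity of $t\mapsto1-\kappa^{2t}$ gives $z_{j+D/2}\ge\frac14\kappa^{D/2}z_j$ for $j\le D/4$. These indices carry at least a quarter of $|z|^2$. So Lemma 2.3 gives (2.5) with $\frac1{12}\kappa^{4R(T+1)}$ in place of $\frac12r^{4R(T+1)}$.

We next show that the logarithm in case (a) can be attained. The following lemma is a weighted form of sparse differencing, using the coloring viewpoint of Coleman and Moré (1983). It holds in both of our norms. We write $\operatorname{abs}(w)$ for the componentwise absolute value and put

$$\beta=8d^2\epsilon .$$

**Lemma 2.5.** *Suppose a call has been made at $x$, and let $\omega\ge0$ be a vector. With at most $d^2$ further calls, one can find $\tilde M$ with pattern $P$ and $|\tilde M|\le r$ such that*

$$|(M-\tilde M)w|\le\beta|\omega|\quad\text{whenever }\operatorname{abs}(w)\le\omega .$$

*Proof.* Each column shares a row with at most $d(d-1)$ others. So the columns can be divided greedily into at most $d^2$ classes, with no two columns of a class sharing a row.

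Let $v\ne0$ be the restriction of $\omega$ to a class, and let $y$ be the value returned at $x+tv$, where $t>0$. Since $|A|\le2$,

$$|y/t-Av|\le2\epsilon|v|+(1+\epsilon)|F(x)|/t .$$

The norm $|F(x)|$ is at most twice that of the value returned at $x$. We can therefore choose $t$ so that the right side is at most $4\epsilon|v|$.

Take any $\tilde M$ with pattern $P$ and $|\tilde M|\le r$ such that $|y/t-(I-\tilde M)v|\le4\epsilon|v|$ for every class. These convex constraints are satisfied by $M$. It follows that $|(M-\tilde M)v|\le8\epsilon|\omega|$.

Each component of $(M-\tilde M)v$ has at most one term. Replacing $v$ by the restriction of $w$ to the same class therefore cannot increase the norm. Summing over the classes proves the lemma. ∎

The iteration below uses the lemma twice. The first use predicts where the step will be large, and the second measures $M$ accurately there.

**Iteration 2.6.** Put $R=\lfloor\log(1/\epsilon)/\log(32d^2)\rfloor$. Given $x$:

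* (2.6.i) Call for $F(x)$, and let $g$ be the negative of the value returned. Stop if $g=0$.
* (2.6.ii) Obtain $M_1$ from Lemma 2.5 with $\omega=\sum_{j<R}P^j\operatorname{abs}(g)$. Put $w_1=\sum_{j<R}M_1^jg$ and $g_1=M_1^Rg$.
* (2.6.iii) Obtain $M_2$ from Lemma 2.5 with $\omega'=\operatorname{abs}(w_1)+(I+P^{\mathsf T})\operatorname{abs}(g_1)$.
* (2.6.iv) Let $s$ minimize $|g-(I-M_2)s|$ subject to $\operatorname{abs}(s)\le\omega'$, and put $x_+=x+s$.

**Theorem 2.7.** *There is $c_d>0$, depending only on $d$, with the following property. If $\epsilon K\le c_d$, then Iteration 2.6 uses at most $2d^2+1$ calls and gives*

$$|F(x_+)|\le r^{R/2}|F(x)|$$

*for every problem (1.2) and all admissible noise. After $k$ repetitions, $|x_k-x_*|\le2K\,r^{kR/2}|x_0-x_*|$.*

*Proof.* Take $c_d$ small enough that $R\ge1$. If $g=0$, then $F(x)=0$. Otherwise, by homogeneity, assume $|g|=1$.

Since $|P|\le d$, we have $|\omega|\le d^R$. Also, $\operatorname{abs}(M_1^ig)\le\omega$ for $i<R$. The identity

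$$M^j-M_1^j=\sum_{i<j}M^{j-1-i}(M-M_1)M_1^i$$

then gives $|M^jg-M_1^jg|\le R\beta d^R$ for $j\le R$. Put $w_*=\sum_{j<R}M^jg$ and $g_*=M^Rg=g-Aw_*$. It follows that

$$|w_*-w_1|\le\sigma,\qquad|g_*-g_1|\le\sigma,\qquad\text{where }\sigma=R^2\beta d^R .$$

Let $\bar w$ be the point nearest $w_*$ in the box $\operatorname{abs}(w)\le\omega'$, and put $y=w_*-\bar w$. The box contains $w_1$, so $|y|\le\sigma$. If $y_i\ne0$, then $|(w_*)_i|>\omega'_i$, and so

$$|(A^{\mathsf T}g_1)_i|\le\big((I+P^{\mathsf T})\operatorname{abs}(g_1)\big)_i\le|(w_*-w_1)_i| .$$

Consequently $|g_1^{\mathsf T}Ay|\le\sigma^2$ and $|g_*^{\mathsf T}Ay|\le3\sigma^2$. Restriction to the box thus costs only a second-order term:

$$|g-A\bar w|^2=|g_*+Ay|^2\le r^{2R}+10\sigma^2 .$$

Since $r\ge1/2$, this gives $|g-A\bar w|\le r^R+5\cdot2^R\sigma^2$. Moreover,

$$2^R\sigma^2\le\beta^2(32d^2)^R\le64d^4\epsilon .$$

We have $|\omega'|\le R+1+d$. Lemma 2.5 and the minimality of $s$ give

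$$|g-As|\le|g-A\bar w|+2\beta(R+1+d).$$

Finally, $F(x_+)=-(g-As)-N$ and $|g|\le(1+\epsilon)|F(x)|$. Combining these estimates, we get

$$|F(x_+)|\le(r^R+C\epsilon R)\,|F(x)|,$$

where $C$ depends only on $d$.

It remains to compare $C\epsilon R$ with $r^{R/2}-r^R=r^{R/2}(1-r^{R/2})$. If $R\le K$, the two factors are at least $1/2$ and $R/(4K)$. If $R>K$, they are at least $2^{-R/2}\ge R\,8^{-R/2}\ge R\sqrt\epsilon$ and $1/4$. In either case, their product is at least $C\epsilon R$ when $c_d$ is small enough. The error bound follows from $|A|\,|A^{-1}|\le2K$. ∎

## 3. Stationary Iteration in the Maximum Norm

We now use the maximum norm, as Dennis and Walker (1983) do in their detailed treatment of stationary iteration. In this norm, Lemma 2.5 with $\omega=\mathbf 1=(1,\dots,1)^{\mathsf T}$ gives $|M-\tilde M|\le\beta$. Then (1.1) yields the rate $O(\epsilon K)$ when $\epsilon K$ is small. By Theorem 2.4, no such dimension-independent rate is available in the Euclidean norm.

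We first extend this rate to a range in which $\epsilon K$ may be large. We then show that it is nearly optimal.

**Iteration 3.1.** Put $\eta=2d\beta$.

* (3.1.i) Call for $F(x_0)$, and obtain $\tilde M$ from Lemma 2.5 with $\omega=\mathbf 1$.
* (3.1.ii) Form $\hat M$ by moving each entry of $\tilde M$ a distance $\beta$ toward zero, stopping at zero. Put $B=I-(1-\eta)\hat M$.
* (3.1.iii) For $k\ge0$, put $x_{k+1}=x_k-B^{-1}(F(x_k)+N_k)$.

**Theorem 3.2.** *Let $\theta_+=128d^3\epsilon K$, and suppose $\theta_+\le\sqrt K$. For every problem (1.2), all admissible noise, and $k\ge1$, Iteration 3.1 produces $x_k$ with at most $d^2+k$ calls, and*

$$|x_k-x_*|\le2\Big(\frac{\theta_+}{1+\theta_+}\Big)^k|x_0-x_*| .$$

*Proof.* Since $\theta_+=8\eta K$, the hypothesis gives $\eta\le1/8$. Each $\hat M_{ij}$ lies between $0$ and $M_{ij}$ and is within $2\beta$ of $M_{ij}$. Hence $E=B-A$ satisfies $|E|\le2\eta$. In any row, the absolute row sums $a$ of $I-B$ and $a'$ of $E$ satisfy $a+a'\le r$.

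We use the usual diagonal dominance argument. Suppose $By=Ev$ and $|v|=1$. A row where $y$ attains its norm gives $|y|\le a'/(1-a)\le a'/(1-r+a')$. Thus

$$|B^{-1}E|\le\gamma:=\frac{2\eta}{2\eta+1-r}.$$

Also,

$$|B^{-1}|\le\frac1{1-(1-\eta)r}\le\frac1{\max\{\eta,1-r\}}\le\frac{3\gamma}{2\eta}.$$

Because $\gamma\ge\eta\ge16\epsilon$, we have $\epsilon|B^{-1}|\le3\gamma/32$.

Write $e_k=x_k-x_*$ and $f_k=|F(x_k)|$. The identities $Be_{k+1}=Ee_k-N_k$ and $F(x_{k+1})=E(e_k-e_{k+1})-N_k$ give

$$|e_{k+1}|\le\gamma|e_k|+\tfrac3{32}\gamma f_k,\qquad f_{k+1}\le2\eta(|e_k|+|e_{k+1}|)+\epsilon f_k .$$

For $\Phi_k=|e_k|+f_k/2$, it follows that

$$\Phi_{k+1}\le\big((1+\eta)\gamma+\eta\big)|e_k|+\tfrac{3(1+\eta)+1}{32}\gamma f_k\le(\gamma+2\eta)\Phi_k .$$

Put $s=2\eta K$, so that $\gamma=s/(1+s)$ and $\theta_+=4s$. Since $s\le\sqrt K/4$, we have $(1+s)(1+4s)\le3K$. Therefore

$$\frac{\theta_+}{1+\theta_+}-\gamma=\frac{3s}{(1+s)(1+4s)}\ge2\eta .$$

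The theorem follows from $\Phi_0\le2|e_0|$. ∎

The example of Section 2 does not work in this norm, since all entries much larger than $\epsilon$ can be found at once. Instead we hide small entries that matter only when many signs agree. Orthogonality prevents one call from testing more than a few of the possible sign patterns.

**Theorem 3.3.** *Let $h=\lceil2\log_2(10KT)\rceil$ and $\theta_-=\epsilon K/(6h+3)$, and suppose $K\ge4h$. There is a pattern of degree $3$, with $n=2^{O(hT)}$, for which the following holds. For every method making $T$ calls, there are a problem (1.2) and admissible noise such that, with probability at least $1/2$,*

$$|\hat x-x_*|\ge\Big(\frac{\theta_-}{1+\theta_-}\Big)^T|x_0-x_*| .$$

*Proof.* Put

$$m=2^h,\qquad\delta=\frac{\epsilon}{2h+1},\qquad\alpha=1-r+\delta,\qquad\rho=\frac{\delta r^{2h}}\alpha .$$

Let $H_1,\dots,H_m\in\{\pm1\}^m$ be the orthogonal Walsh–Hadamard vectors. For $u\in\mathbb R^m$, write $a(u,j)=H_j^{\mathsf T}u/m$. Parseval's identity gives

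$$\sum_j a(u,j)^2\le|u|^2. \tag{3.1}$$

*The equations.* For each word $w$ of length $0,\dots,T$ over $\{1,\dots,m\}$, introduce a vector of unknowns $u_w\in\mathbb R^m$. To each word of length less than $T$, attach $2h$ levels of auxiliary unknowns.

The first $h$ levels perform the fast Walsh–Hadamard transform of $u_w$. Each of their unknowns $\xi$ has residual $\xi-\frac r2(\xi'\pm\xi'')$, where $\xi'$ and $\xi''$ belong to the preceding level. In each of the next $h$ levels, every unknown $\xi'$ of the preceding level is given two copies $\xi$, each with residual $\xi-r\xi'$.

The $m$ final copies of the $j$th output form a vector $y_{wj}$. Each level adds an error of at most $|F(x)|$, and no level amplifies earlier errors. Hence, for every $x$,

$$\big|y_{wj}-r^{2h}a(u_w,j)\mathbf 1\big|\le2h|F(x)|. \tag{3.2}$$

Choose independent uniform letters $J_1,\dots,J_{T+1}$, and let $w_s=J_1\cdots J_s$. With $\circ$ denoting the componentwise product, the residual belonging to $u_w$ is

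$$\begin{cases}\alpha(u_w-H_{J_1}) & \text{if } w \text{ is the empty word } w_0,\\ \alpha u_w-\delta\,H_{J_{s+1}}\circ y_w & \text{if } w=w_s,\ 1\le s\le T,\\ \alpha u_w & \text{otherwise.}\end{cases} \tag{3.3}$$

The pattern includes the positions linking $y_w$ to $u_w$ for every nonempty $w$, so it does not depend on the letters. It has at most two entries in each row and three in each column. Since $1-\alpha=r-\delta\ge0$, we have $|M|\le r$. The solution has $u_{w_s}=\rho^sH_{J_{s+1}}$, all other $u_w$ equal to zero, and $|x_*|=1$.

*The noise.* Obtain $F^{[k]}$ from $F$ by deleting the terms $\delta H_{J_{s+1}}\circ y_{w_s}$ with $s\ge k$. This function depends only on $J_1,\dots,J_k$. The $k$th call returns $F^{[k]}(x)$ if that is admissible, and $F(x)$ otherwise.

Condition on the method's random choices. Consider the ideal run in which the $k$th answer is always $F^{[k]}(x_k)$. In that run, $x_k$ depends only on $J_1,\dots,J_{k-1}$. We show that it coincides with the actual run with probability at least $3/4$.

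Fix $k\le s\le T$, put $f=|F(x_k)|$, and let $u$ be the block $u_{w_{s-1}}$ of $x_k$. By (3.2) and (3.3), there is a scalar $c$ such that

$$|u-cH_{J_s}|\le(1+2h\delta)f/\alpha\le2Kf .$$

Then $|a(u,J_s)-c|\le2Kf$, and consequently

$$|u|\le|a(u,J_s)|+4Kf. \tag{3.4}$$

The vector $u$ is determined by $J_1,\dots,J_{s-1}$, so it is independent of $J_s$. By (3.1), we have $|a(u,J_s)|\le|u|/(5K)$ except with probability at most $25K^2/m$. When this inequality holds, (3.4) gives $|a(u,J_s)|\le f$. Then (3.2) gives

$$\delta|y_{w_s}|\le\delta(2h+1)f=\epsilon f .$$

There are at most $T^2$ pairs $(k,s)$, and $m\ge100K^2T^2$. So all answers of the ideal run are admissible with probability at least $3/4$.

*The error.* The output of the ideal run depends only on $J_1,\dots,J_T$. The $m$ vectors $\rho^TH_j$ are at mutual distance $2\rho^T$. Hence the block of the output indexed by $w_T$ is at distance less than $\rho^T$ from $\rho^TH_{J_{T+1}}$ with probability at most $1/m\le1/4$.

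The actual error is therefore at least $\rho^T$ with probability at least $1/2$. By averaging, this remains true for some fixed choice of the letters. Finally, $4h\le K$ and $4h\delta\le1$ give

$$\frac1\rho\le\Big(1+\frac{4h}K\Big)\Big(1+\frac1{\delta K}\Big)\le1+\frac3{\delta K}=1+\frac1{\theta_-}. \qquad ∎$$

We close by interpreting Theorems 3.2 and 3.3 in the range where both apply. When $\epsilon K$ is small, the rate $O(\epsilon K)$ supplied by (1.1) is best possible, uniformly in the dimension, up to a factor $\log(KT)$. When $\epsilon K$ is large, the resulting bound exceeds one, but improvement is still possible. Up to the same logarithm, $\epsilon K$ then measures the number of evaluations needed per digit.

We have not closed this logarithmic gap, and we do not know whether the maximum-norm bound holds in polynomial dimension. Nor have we proved matching upper bounds for the two grids in Theorem 2.4. All of our lower bounds use worst-case normwise noise, and they make no claim about componentwise relative errors or independent errors of mean zero.
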